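\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\U{\mathbf{U}}
\def\x{\mathbf{x}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}

\begin{document}
\title{\bf Exact global minima from finitely many moments: An exponential threshold for pushforward measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pushforward approach to global optimization approximates the minimum of $f$ on a compact set $\K$ from the integrals $\int_\K f^d\,\dd\lambda$. We prove that an explicit finite number of these integrals determines all the others, hence the pushforward measure and the exact minimum. For data of degree $m$ in $n$ variables, moments of order at most $(Cm)^{2n}$ suffice, with $C$ an absolute constant and no genericity assumption. This covers the box, the sphere, full-dimensional semialgebraic sets, and sums of any number of rational functions. It also yields a hierarchy of upper bounds with finite convergence. Conversely, on the sphere and the ball, order $m^{\Omega(n)}$ is necessary for every $m\geq3$. For fixed $m\geq4$ and up to an exponentially large order $d$, every method based on moments has worst-case error $\Omega(1/d^2)$. The main tool is a singly exponential bound on the order of vanishing of a rational integral depending on a parameter.
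\end{abstract}

\section{Introduction}

\paragraph{Problem statement.}
Let $\lambda$ be a finite measure with compact support $\K\subset\R^n$, and let $f_i,g_i$ be polynomials with $g_i>0$ on $\K$. Lasserre, Magron, Marx and Zahm \cite{LMMZ} approximate
\begin{equation}\label{eq:rho}
\rho=\min_{\x\in\K}\ \sum_{i=1}^N\frac{f_i(\x)}{g_i(\x)}
\end{equation}
using only the moments of the pushforward of $\lambda$ by $\U=(f_1,g_1,\dots,f_N,g_N)$. For a single function $f$, the corresponding data are
\begin{equation}\label{eq:mom}
y_d=\int_\K f^d\,\dd\lambda,\qquad d\in\N.
\end{equation}
These integrals are the bottleneck of the method. Because of their value for global optimization, \cite{LMMZ} proposes the integration of arbitrary powers as a challenge. We address the two questions behind that challenge. How many of the integrals \eqref{eq:mom} must ever be computed? And how accurately do the first $d$ of them locate the minimum, if they are used in the best possible way?

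\paragraph{Upper bounds hierarchy.}
The measure-based bounds of \cite{Las11} were combined with pushforward measures in \cite{Las21}. Step $d$ of the resulting hierarchy is an eigenvalue problem built from $y_0,\dots,y_{2d+1}$. Laurent and Slot \cite{LS} proved the rate $O(\log^2d/d^2)$ under mild assumptions on $\K$, and showed that the exponent $2$ cannot be improved for this hierarchy. See also \cite[Section 18]{Zhao} on the logarithmic factor. These results concern one way of processing the moments. They leave open whether another way could converge much faster, or stop.

\paragraph{Finite determinacy.}
For fixed $\K$ and fixed degree, each $y_d$ is a polynomial in the coefficients of a polynomial $f$. By the Hilbert basis theorem, finitely many moments therefore determine the rest. This argument, used in statistics by Belkin and Sinha \cite{BS}, gives no bound on their number. Explicit bounds are known for linear forms on polytopes \cite{GLPR}, and for the $n$-variate moments of a polynomial sublevel set \cite{LP}.

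The closest result is due to Batenkov and Binyamini \cite{BB}. For polynomials $f,h$ in \emph{one} variable, the first nonzero term of the sequence $\int_a^bf^dh\,\dd x$, if there is one, has index at most $2+\deg h+3(\deg f-1)^2$. In several variables, moments and volumes are known to satisfy linear recurrences and differential equations \cite{BJL,LMS}. However, a recurrence fails to determine the next term wherever its leading coefficient vanishes. Estimating such indices by the size of the coefficients gives bounds that depend on the height of the data and are doubly exponential in the dimension, as in \cite{BCKN}.

\paragraph{Contribution.}
Throughout the paper, set
\begin{equation}\label{eq:T}
T=T(n,m):=10\,(n+1)^2\,(56m)^n .
\end{equation}
For data of degree at most $m$ we prove the following.
\begin{itemize}
\item The moments of order less than $16T^2$ determine the pushforward measure, and hence $\rho$ (Theorem \ref{th:det}). The bound does not depend on $N$ or on the coefficients, and $\K$ need not be known.
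\item From the first $21T^3$ moments \eqref{eq:mom}, linear algebra produces a recurrence giving all later moments, and a finite set containing the minimum. Rounding the usual upper bounds down to this set gives finite convergence (Theorem \ref{th:finite}).
\item On the sphere and the ball, for $n,m\geq3$, the moments up to order $(m-1)^{\lfloor(n-1)/2\rfloor}$ do not determine the minimum. The threshold is therefore $m^{\Theta(n)}$. For $m\geq4$, no method improves on the rate $1/d^2$ before $d$ is exponentially large (Theorem \ref{th:lower}). On the box of fixed dimension, the threshold lies between constant multiples of $m^n$ and $m^{2n}$ (Proposition \ref{pr:box}).
\end{itemize}

The upper bounds follow from Theorem \ref{th:zero}, which bounds the order of vanishing of a rational integral with a parameter. That theorem also makes the constant term theorem of Duistermaat and van der Kallen \cite{DvK} effective in every dimension (Corollary \ref{co:ct}). We know of no earlier explicit bound of this kind for arbitrary polynomials in several variables that depends only on $n$ and $m$.

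Our starting point is the classical Wronskian method \cite{BeBe,Mar,BB}. It requires growth bounds for \emph{all} analytic continuations of the integral. For degenerate polynomials these are hard to obtain, since cycles of integration escape to infinity. Passing to a generic polynomial does not help, because an order of vanishing can jump in the limit. The new step is to express the integral as a Taylor coefficient of an integral of a logarithmic form. The latter grows only logarithmically, however degenerate the data, and a Cauchy estimate then gives the required bound.

\paragraph{Organization.}
Section \ref{sec:not} fixes notation and states the results we cite. Section \ref{sec:zero} bounds the order of vanishing. Section \ref{sec:min} applies this bound to minimization, and Section \ref{sec:low} proves the lower bounds. Section \ref{sec:con} lists what remains open.

\section{Notation and useful results}\label{sec:not}

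\paragraph{Sets and reference measures.}
A compact semialgebraic set $\K\subseteq[-1,1]^n$ has \emph{boundary degree at most $m$} if some nonzero $b\in\R[\x]$ of degree at most $m$ vanishes on $\partial\K\cap(-1,1)^n$. For the box one can take $b=1$. For a subset of the box defined by inequalities, one can take the product of the defining polynomials.

For $m\geq2$, a pair $(\K,\lambda)$ is \emph{$(n,m)$-admissible} in either of two cases:
\begin{itemize}
\item[(a)] $\K\subseteq[-1,1]^n$ is nonempty, is the closure of its interior and has boundary degree at most $m$, and $\lambda$ is a positive multiple of Lebesgue measure on $\K$;
\item[(b)] $\K=\mathbb S^{n-1}$ and $\lambda$ is a positive multiple of the uniform measure.
\end{itemize}
A \emph{rational function of degree at most $m$ on $\K$} is a quotient of real polynomials of degree at most $m$ whose denominator has no zero on $\K$.

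\paragraph{Pushforward measure.}
For a continuous map $\U$ on $\K$, write $\U_\#\lambda(A)=\lambda(\U^{-1}(A))$. This measure has support $\U(\K)$. The numbers \eqref{eq:mom} are the moments of $f_\#\lambda$, and they define the bounds
\[
a_d^\#=\sup\{a\in\R:\ (y_{i+j+1}-a\,y_{i+j})_{0\leq i,j\leq d}\succeq0\}.
\]

\begin{theorem}[\cite{Las11,Las21}]\label{th:las}
For continuous $f:\K\to\R$, the sequence $(a_d^\#)$ is nonincreasing and converges to $\min_\K f$.
\end{theorem}

\paragraph{Linear differential equations.}
At $c\in\C$ we use the local coordinate $z=t-c$, and at $c=\infty$ we use $z=1/t$. A \emph{sector} at $c$ is a small half-disk $\{0<|z|<\tau,\ |\arg z-\theta|<\pi/2\}$.

\begin{theorem}\label{th:ode}
Let $L=\sum_{j=0}^ra_j(t)\partial_t^j$ have polynomial coefficients with $a_r\neq0$, and let $c\in\C$.
\begin{itemize}
\item[(i)] (Perron, Malgrange \cite{Mal}.) The solutions holomorphic at $c$ form a space of dimension at least $r-\operatorname{ord}_ca_r$.
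\item[(ii)] (Fuchs; see \cite[\S\S16, 19]{IY}.) If all solutions are bounded by a power of $1/|z|$ on sectors at $c$, then every formal power series solution at $c$ converges.
\end{itemize}
\end{theorem}

\paragraph{Semialgebraic chains.}
A semialgebraic chain is an integer combination of continuous semialgebraic simplices. Let $Z\subset\C^k$ be an algebraic hypersurface and let $h$ be a nonzero polynomial on $\C^2\times\C^k$. For $\zeta\in\C^2$, put
\[
X_\zeta=\{w\in\C^k:h(\zeta,w)\neq0\},\qquad Z_\zeta=Z\cap X_\zeta .
\]

\begin{theorem}\label{th:geo}
\begin{itemize}
\item[(i)] (\cite{HM,Hub}.) Each class in $H_k(X_\zeta,Z_\zeta;\mathbb Z)$ is represented by a semialgebraic chain. The integral of a holomorphic $k$-form over this chain depends only on the class.
\item[(ii)] (Verdier \cite{Ver}.) Outside a proper algebraic subset $\Sigma\subset\C^2$, the pairs $(X_\zeta,Z_\zeta)$ form a locally trivial topological fibration.
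\item[(iii)] (Hardt; see \cite[Chapter 9]{BCR}.) Every open semialgebraic subset of $\C^2$ is, up to a null set, a finite disjoint union of contractible open semialgebraic cells, over each of which this family of pairs has a semialgebraic trivialization.
\item[(iv)] (\cite[Chapter 9]{BCR}.) In a semialgebraic family of sets, the number of isolated points is uniformly bounded.
\end{itemize}
\end{theorem}

By (ii), a relative homology class can be transported along any path in $\C^2\setminus\Sigma$. We call the result a \emph{flat class}. Locally it is represented by one fixed chain, because a compact subset of $X_\zeta$ lies in all nearby fibers and $Z$ does not move. Hence the integral over a flat class of a $k$-form that is holomorphic in $(\zeta,w)$ is holomorphic in $\zeta$.

\section{Bounding the order of vanishing of an integral}\label{sec:zero}

\subsection{An instance of the Wronskian method}

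Let $G$ be holomorphic near $0$. Suppose that $G$ continues analytically along all paths in $\C\setminus S$ that start near $0$, where $S\ni0$ is finite. A \emph{branch} of $G$ is a linear combination of such continuations on a simply connected domain. For $c\in S$, consider the space of branches on a sector at $c$, and let $s_c$ be the codimension of the subspace of those that extend holomorphically to a neighborhood of $c$. We say that $G$ has \emph{type $(A,\kappa)$} if
\begin{itemize}
\item[(T1)] the space of branches has dimension at most $A$;
\item[(T2)] $\sum_{c\in S}s_c\leq A$;
\item[(T3)] at each $c\in S\cup\{\infty\}$, every branch is $O(|z|^{-\kappa})$ on sectors.
\end{itemize}

\begin{lemma}\label{le:closure}
Let $G_1,G_2$ have type $(A,\kappa)$ with $\kappa\geq0$. Then $G_1-G_2$ has type $(2A,\kappa)$. If $M$ is a differential operator of order at most $J$ with polynomial coefficients of degree at most $J$, then $MG_1$ has type $(A,\kappa+J)$.
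\end{lemma}

\begin{proof}
Enlarging $S$ does not affect (T1)--(T3), so we may use one set for both germs. Let $E_1,E_2$ be their spaces of branches. The branches of $G_1-G_2$ form a subspace of $E_1+E_2$, and those of $MG_1$ form $ME_1$. Sums and $M$ preserve holomorphy at $c$, which gives (T1) and (T2). Condition (T3) follows from Cauchy's estimates on overlapping sectors.
\end{proof}

\begin{lemma}\label{le:wronski}
Let $G\neq0$ have type $(A,\kappa)$ with $\kappa\geq A\geq2$, and let $r$ be the dimension of its space of branches. Then:
\begin{itemize}
\item[(i)] $G$ is annihilated by an operator of order $r$ with polynomial coefficients of degree at most $4A\kappa$.
\item[(ii)] Every nonzero branch that is holomorphic at $0$ vanishes there to order less than $4A\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a basis $\phi_1,\dots,\phi_r$ of branches and expand the Wronskian
\[
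\operatorname{Wr}(\phi_1,\dots,\phi_r,\phi)=\sum_{j=0}^rW_j\,\phi^{(j)} .
\]
Here $W_r\neq0$, and the expression vanishes when $\phi$ is a branch. A change of basis multiplies all $W_j$ by one constant. In particular, a loop around $c\in S$ multiplies them all by some $\chi_c\neq0$, and $\chi_c=1$ if $s_c=0$.

Near $c$, choose the basis so that $r-s_c$ of its elements are holomorphic at $c$. The derivatives of order at most $r$ of the other elements are $O(|z|^{-\kappa-r})$. Hence $W_j=O(|z|^{-s_c(\kappa+r)})$. Choose $e_c\in\C$ with
\[
\chi_c\exp(2\pi ie_c)=1,\qquad s_c(\kappa+r)\leq\operatorname{Re}e_c\leq s_c(\kappa+r+1).
\]
The functions $a_j=W_j\prod_{c\in S}(t-c)^{e_c}$ are single valued and bounded near $S$, so they are entire. At infinity $W_j=O(|t|^{r\kappa})$. Thus each $a_j$ is a polynomial of degree at most
\[
r\kappa+A(\kappa+r+1)\leq3A\kappa+A .
\]
This proves (i).

For (ii), let the branch vanish to order $v$, and include it among the holomorphic basis elements at $0$. Its column in the determinant $W_r$ is $O(|t|^{v-r+1})$, so $a_r=O(|t|^{v-r+1})$. Since $a_r\neq0$, we get $v\leq\deg a_r+r-1<3A\kappa+2A\leq4A\kappa$.
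\end{proof}

\subsection{With the help of a logarithmic deformation}

\begin{theorem}\label{th:zero}
Let $n,m,\delta\geq1$ be integers, and let $\K\subseteq[-1,1]^n$ be compact and semialgebraic with boundary degree at most $m$. Let $p,q\in\C[t,\x]$ have degree at most $m$ in $\x$ and at most $\delta$ in $t$, and suppose that $q(0,\cdot)$ has no zero on $\K$. Then
\[
G(t)=\int_\K\frac{p(t,\x)}{q(t,\x)}\,\dd\x
\]
has type $(A,A)$ with $A=5\delta(n+1)^2(28m)^n$. In particular, either $G=0$ or $G$ vanishes at $0$ to order less than $4A^2$.
\end{theorem}

For the proof, fix
\[
k=n+1,\qquad B=2(28m)^n,\qquad D=2\delta kB .
\]
Introduce a parameter $\eps$, write $\zeta=(t,\eps)$, and add an integration variable $\sigma$. Put
\[
\ell_i=1+\eps x_i\quad(1\leq i\leq n),\qquad \ell_k=1+\eps\sigma\frac pq,\qquad
\omega_\zeta=\frac{\dd\ell_1}{\ell_1}\wedge\dots\wedge\frac{\dd\ell_k}{\ell_k},
\]
with differentials taken in $(\x,\sigma)$. On a small bidisk around $\zeta=0$, define
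\begin{equation}\label{eq:Phi}
\Phi(t,\eps)=\int_{\K\times[0,1]}\omega_\zeta
=\eps^n\int_\K\frac{\log(1+\eps p/q)}{\prod_i(1+\eps x_i)}\,\dd\x
=\eps^kG(t)+O(\eps^{k+1}).
\end{equation}
We need two facts about $\Phi$. The first adapts a counting argument of Lipshitz \cite{Lip}.

\begin{lemma}\label{le:tele}
$\Phi$ is annihilated by a nonzero operator $\cL\in\C[\eps,t][\partial_t]$ of order at most $B$ and of degree at most $D$ in $t$.
\end{lemma}

\begin{proof}
We have
\[
\partial_t\Phi=\int_\K\frac{P}{Q\prod_i(1+\eps x_i)}\,\dd\x,\qquad
P=\eps^k(q\,\partial_tp-p\,\partial_tq),\quad Q=q(q+\eps p).
\]
Both $P$ and $Q$ have degree at most $2m$ in $\x$ and $2\delta$ in $t$. Let $b$ be as in the definition of boundary degree. Set
\[
u=|b|\prod_i(1-x_i^2),\qquad \pi_i=(1-x_i^2)(1+\eps x_i),\qquad
H=\frac{u^\alpha P}{Q\prod_i(1+\eps x_i)}\ \text{ on }\K,
\]
and extend $H$ by zero. Since $u$ vanishes on $\partial\K$, the function $H$ is of class $C^{nB}$ in $\x$ when $\alpha>nB$.

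Let $0\leq j,\nu_1,\dots,\nu_n<B$ and $J=j+|\nu|+1$. On the part of $\K$ where $u>0$, induction gives
\[
\partial_t^j\partial_\x^\nu H=\frac{u^\alpha P_{j,\nu}}{(bQ)^J\prod_i\pi_i^{\nu_i+1}},
\]
where $P_{j,\nu}\in\C[\alpha,\eps,t,\x]$ has degree at most $3mJ+3(|\nu|+n)$ in $\x$ and $2\delta J$ in $t$. Indeed, $P_{0,0}=Pb\prod_i(1-x_i^2)$. Applying $\partial_t$ adds the factor $bQ$ to the denominator, and applying $\partial_{x_i}$ adds $bQ\pi_i$.

Write the $(D+1)B^{n+1}$ functions $u^{-\alpha}t^l\partial_t^j\partial_\x^\nu H$, with $0\leq l\leq D$, over the common denominator $(bQ)^{kB}\prod_i\pi_i^B$. Their numerators have degree at most $2D$ in $t$ and $3mkB+3nB$ in $\x$. Since $3mkB+3nB+n\leq10mnB$, the number of available monomials in $(t,\x)$ is at most
\[
(2D+1)\binom{10mnB}{n}\leq(2D+1)(28mB)^n=\frac{2D+1}{2}B^{n+1}<(D+1)B^{n+1}.
\]
The numerators are therefore linearly dependent over $\C(\alpha,\eps)$. Clearing denominators gives a relation
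\[
\sum_\nu L_\nu\,\partial_\x^\nu H=0 .
\]
The operators $L_\nu\in\C[\alpha,\eps,t][\partial_t]$ are not all zero, and have order less than $B$ and degree at most $D$ in $t$.

Choose $\nu$ with $L_\nu\neq0$ and $|\nu|$ minimal. Multiply the relation by $\x^\nu$ and integrate by parts over $\R^n$. All other terms vanish, so $L_\nu\int H\,\dd\x=0$ for $\alpha>nB$. By analyticity this holds for all $\alpha>0$. Divide $L_\nu$ by the largest possible power of $\alpha$ and let $\alpha\downarrow0$. By dominated convergence, the nonzero limit $L$ annihilates $\partial_t\Phi$. Take $\cL=L\partial_t$.
\end{proof}

The second fact says that $\Phi$ grows logarithmically. Estimates of this kind for logarithmic forms on semialgebraic chains are known; see for instance \cite{HKT}. We will need no quantitative information about the function $R$ below.

\begin{lemma}\label{le:log}
Let $\Omega\subset\C^2$ be a connected open semialgebraic set, and let $\Phi_1$ be a holomorphic function on $\Omega$ obtained from $\Phi$ by analytic continuation. There are a semialgebraic function $R\geq2$ and a constant $C$ such that $|\Phi_1|\leq C(\log R)^k$ almost everywhere on $\Omega$.
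\end{lemma}

\begin{proof}
Apply Theorem \ref{th:geo} with
\[
h=q\,(q+\eps\sigma p)\prod_i(1+\eps x_i),\qquad
Z=\Big\{\sigma(1-\sigma)\,b\prod_i(1-x_i^2)=0\Big\}.
\]
Each $\ell_i$ is holomorphic and nonzero on $X_\zeta$. For small $\zeta$, an oriented triangulation of $\K\times[0,1]$ is a semialgebraic $k$-chain in $X_\zeta$ with boundary in $Z$. A ball with $\Sigma$ removed is connected, so every analytic continuation can be performed along a path avoiding $\Sigma$. Hence, near each point of $\Omega\setminus\Sigma$, the function $\Phi_1$ is the integral of $\omega_\zeta$ over a flat class.

Decompose $\Omega\setminus\Sigma$ as in Theorem \ref{th:geo}(iii). There are finitely many cells, so it suffices to treat one. Represent the class at one point of the cell by a semialgebraic chain, and move the chain by the trivialization. On the whole cell we obtain $\Phi_1(\zeta)=\int_{\gamma_\zeta}\omega_\zeta$, where $\gamma_\zeta$ has fixed coefficients and its simplices depend semialgebraically on $\zeta$. Let $R(\zeta)$ be the maximum of $2$ and of all $|\ell_i|^{\pm1}$ on the compact support of $\gamma_\zeta$. This function is semialgebraic.

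Write each $\dd\ell_j/\ell_j$ as $\dd\log|\ell_j|+i\,\dd\arg\ell_j$ and expand $\omega_\zeta$ into $2^k$ terms. On one simplex, each term is, up to a power of $i$, the pullback of a product form under a semialgebraic map whose components are $|\ell_j|$ or $\ell_j/|\ell_j|$. The target is a product of intervals $[1/R,R]$, of logarithmic length $2\log R$, and of unit circles.

This map is $C^1$ on an open set of full measure. A point where its Jacobian is nonzero is isolated in its fiber. By Theorem \ref{th:geo}(iv), each fiber has at most $C_1$ such points, with $C_1$ independent of $\zeta$. The area formula bounds the integral of the term by $C_1(2\log R+2\pi)^k$. Summing over terms and simplices proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zero}]
\emph{Step 1: conditions (T1) and (T2).}
After dividing $\cL$ by a power of $\eps$, we may assume that $\cL_0=\cL|_{\eps=0}$ is nonzero. By \eqref{eq:Phi}, $\cL_0G=0$. Let $a(t)$ be the leading coefficient of $\cL_0$. Write the leading coefficient of $\cL$ as $\eps^l\Delta(t,\eps)$, where the polynomial $\Delta(\cdot,0)$ is nonzero. Let $S$ be the set of roots of $t\,a(t)\Delta(t,0)$.

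Then $G$ continues along all paths in $\C\setminus S$, and its branches solve $\cL_0\phi=0$. They form a space of dimension at most $B$. Theorem \ref{th:ode}(i) gives $s_c\leq\operatorname{ord}_ca$, so $\sum_cs_c\leq D$.

\emph{Step 2: continuation of $\Phi$.}
Fix $t_0\notin S$ so that $(t_0,0)$ lies in the bidisk where \eqref{eq:Phi} holds. Choose $\tau_0>0$ so that the disks $|z|\leq\tau_0$ around the points of $S\cup\{\infty\}$ are disjoint and miss $t_0$. Define $\varrho(t)=|z|$ on these disks and $\varrho(t)=\tau_0$ elsewhere. Since $\deg_t\Delta\leq D$, there are constants $C_1,C_2>0$ such that, for $|\eps|\leq1$,
\[
|\Delta(t,0)|\geq C_1\varrho(t)^D(1+|t|)^D,\qquad
|\Delta(t,\eps)-\Delta(t,0)|\leq C_2|\eps|(1+|t|)^D .
\]
Thus, for small $\eta>0$, we have $\Delta(t,\eps)\neq0$ whenever $|\eps|<\eta\varrho(t)^D$. We also take $\eta\tau_0^D$ smaller than the radius of the initial bidisk.

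For $0<\tau<\tau_0$, the inclusion of $\{\varrho>\tau\}$ in $\C\setminus S$ is a homotopy equivalence. Its preimage $V_\tau$ in the universal cover of $\C\setminus S$ is therefore connected and simply connected. The equation $\cL\Phi=0$ is nonsingular on $V_\tau\times\{0<|\eps|<\eta\tau^D\}$. Solving it with the initial data of $\Phi$ at a fixed lift of $t_0$ extends $\Phi$ holomorphically to this product.

The Laurent coefficients of this extension in $\eps$ are holomorphic on $V_\tau$. Those of negative index vanish near the lift of $t_0$, hence everywhere. The coefficient of $\eps^k$ is the continuation of $G$. Letting $\tau$ vary, we find that $\Phi$ is holomorphic on the whole region $|\eps|<\eta\varrho(t)^D$ over the universal cover.

\emph{Step 3: condition (T3).}
Fix $c\in S\cup\{\infty\}$. Let $V$ be the disk $|z|<\tau_0$ slit along any radius, and choose any lift of $V$. Apply Lemma \ref{le:log} on $\Omega=\{z\in V,\ |\eps|<\eta|z|^D\}$, and substitute $\eps=\eta|z|^Dv$.

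In the coordinates $(z,v)$, the function $R$ is semialgebraic on a bounded open set. It satisfies a nonzero polynomial equation, so $R\leq C/|Q_0|$ almost everywhere, where the leading coefficient $Q_0$ is a nonzero polynomial in four real variables. All powers of $\log|Q_0|$ are locally integrable. Hence $\Phi(t,\eta|z|^Dv)$ is integrable on $V\times\{|v|<1\}$. Integration with respect to area in $v$ gives
\[
\int_{|v|<1}\Phi(t,\eta|z|^Dv)\,\bar v^{\,k}=\frac{\pi}{k+1}\,\eta^k|z|^{kD}\,G(t).
\]
Therefore $|z|^{kD}G$ is integrable on $V$. By the mean value inequality on disks of radius $|z|/2$, we have $G=O(|z|^{-kD-2})$ on the sector opposite to the slit. The slit and the lift were arbitrary, so (T3) holds with $\kappa=kD+2$.

Finally, $B$, $D$ and $kD+2=4\delta k^2(28m)^n+2$ are all at most $A$. The last assertion follows from Lemma \ref{le:wronski}(ii).
\end{proof}

Taking $p=h$ and $q=1-tf$ gives a multivariate counterpart of the theorem of \cite{BB}, with the same quadratic dependence on the degree when $n=1$. We record one more consequence. For a single variable, the question answered in (i) is discussed in \cite{ESV}.

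\begin{corollary}\label{co:ct}
Let $n,m\geq1$ and $d_0=100(n+1)^4(168mn)^{2n}$.
\begin{itemize}
\item[(i)] Let $f$ be a complex Laurent polynomial with exponents in $[-m,m]^n$ whose Newton polytope contains $0$. Then $f^d$ has a nonzero constant term for some $1\leq d<d_0$.
\item[(ii)] Let $F=P/Q$, where $P,Q\in\C[z_0,\dots,z_n]$ have degree at most $m$ in each variable and $Q(0)\neq0$. If the Taylor coefficient of $(z_0\cdots z_n)^d$ in $F$ vanishes for all $d<m^2d_0$, then it vanishes for all $d$.
\end{itemize}
\end{corollary}

\begin{proof}
Parametrize the unit torus by $z_j=((1+ix_j)/(1-ix_j))^2$ with $\x\in[-1,1]^n$. Haar measure has density $(2/\pi)^n\prod_j(1+x_j^2)^{-1}$. After multiplication by $\prod_j(1+x_j^2)^{2m}$, a Laurent polynomial with exponents in $[-m,m]^n$ becomes a polynomial in $\x$ of degree at most $4mn$. So Theorem \ref{th:zero} applies, with degree $6mn$, to the torus average of a quotient of two such Laurent polynomials.

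For (i), average $tf/(1-tf)$, with $\delta=1$. The result is the generating function of the constant terms of $f^d$, $d\geq1$. By \cite{DvK}, these cannot all vanish when the Newton polytope contains $0$. For (ii), average $F(t/(\eta^nz_1\cdots z_n),\eta z_1,\dots,\eta z_n)$ for small $\eta>0$, with $\delta=m$. The result is the generating function of the stated coefficients.
\end{proof}

\section{Minimizing from finitely many moments}\label{sec:min}

\subsection{Determining the pushforward measure}

\begin{proposition}\label{pr:type}
Let $(\K,\lambda)$ be $(n,m)$-admissible and let $f$ be a rational function of degree at most $m$ on $\K$. Then $G_f(t)=\sum_{d\geq0}y_dt^d$ has type $(T,T)$, with $T$ as in \eqref{eq:T}.
\end{proposition}

\begin{proof}
Write $f=P/Q$, so that $G_f=\int_\K Q/(Q-tP)\,\dd\lambda$. In case (a), Theorem \ref{th:zero} applies directly.

On the sphere, average the integrand over $\x$ and $-\x$. This gives a quotient of polynomials that are even in $\x$, of degree at most $2m$ in $\x$ and $2$ in $t$. Make both homogeneous of degree $2m$ in $\x$ by inserting powers of $\|\x\|^2$. The quotient is then constant on rays. Hence $G_f$ is a constant multiple of its integral over the shell $1/2\leq\|\x\|\leq1$, whose boundary degree is at most $4\leq2m$. Apply Theorem \ref{th:zero} with degree $2m$ and $\delta=2$.
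\end{proof}

\begin{theorem}\label{th:det}
Let $(\K,\lambda)$ and $(\tilde\K,\tilde\lambda)$ be $(n,m)$-admissible.
\begin{itemize}
\item[(i)] Let $f,\tilde f$ be rational functions of degree at most $m$ on $\K,\tilde\K$. If
\[
\int_\K f^d\,\dd\lambda=\int_{\tilde\K}\tilde f^d\,\dd\tilde\lambda\qquad(0\leq d<16T^2),
\]
then $f_\#\lambda=\tilde f_\#\tilde\lambda$. In particular, $\min_\K f=\min_{\tilde\K}\tilde f$.
\item[(ii)] Consider two instances of \eqref{eq:rho} on $\K,\tilde\K$, given by polynomial maps $\U,\tilde\U$ of degree at most $m$ with values in $\R^{2N}$. If $\U_\#\lambda$ and $\tilde\U_\#\tilde\lambda$ have the same moments of total order less than $16T^2$, then these measures are equal, and so are the two minima.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Proposition \ref{pr:type} and Lemma \ref{le:closure}, $G_f-G_{\tilde f}$ has type $(2T,2T)$. It vanishes to order at least $16T^2$, so it is zero by Lemma \ref{le:wronski}. All moments therefore agree. Compactly supported measures with the same moments are equal.

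(ii) For each $\xi\in\R^{2N}$, the polynomials $\xi\cdot\U$ and $\xi\cdot\tilde\U$ satisfy the assumption of (i). The two measures thus have the same one-dimensional projections, hence the same Fourier transform, and so they are equal. Both minima equal the minimum of $\sum_iu_i/v_i$ over the points $(u_1,v_1,\dots,u_N,v_N)$ of the common support.
\end{proof}

\begin{remark}
For fixed $(\K,\lambda)$, the moments in (ii) are polynomials in the coefficients of $\U$. By the Tarski--Seidenberg theorem, $\rho$ is therefore a semialgebraic function of the moments of order less than $16T^2$.
\end{remark}

\subsection{A hierarchy with finite convergence}

Let $f$ be as in Proposition \ref{pr:type} and put $f^\star=\min_\K f$. This includes the objective of \eqref{eq:rho}, with $m$ replaced by $Nm$. For $0\leq r\leq T$, consider the problem
\begin{equation}\label{eq:lin}
\begin{array}{rl}
\text{find}&M=\displaystyle\sum_{j=0}^ra_j(t)\,\partial_t^j\neq0,\qquad\deg a_j\leq4T^2,\\[3mm]
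\text{s.t.}&MG_f=O\big(t^{20T^3}\big).
\end{array}
\end{equation}
This is a homogeneous linear system in the coefficients of the $a_j$. It involves only the moments $y_d$ with $d<21T^3$.

\begin{theorem}\label{th:finite}
Problem \eqref{eq:lin} is feasible for some $r\leq T$. Let $M$ be any solution for the smallest such $r$, and put
\[
\cR=\{0\}\cup\{1/c:\ c\in\R\setminus\{0\},\ a_r(c)=0\}.
\]
\begin{itemize}
\item[(i)] One has $MG_f=0$. The resulting linear recurrence determines $y_d$ from the preceding moments for every $d\geq4T^2$.
\item[(ii)] The set $\cR$ is finite and contains $f^\star$.
\item[(iii)] The numbers $b_d=\max\{\xi\in\cR:\xi\leq a_d^\#\}$ are nonincreasing, satisfy $f^\star\leq b_d\leq a_d^\#$, and equal $f^\star$ for all sufficiently large $d$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r_0\leq T$ be the dimension of the space of branches of $G_f\neq0$. Lemma \ref{le:wronski}(i) gives feasibility for $r=r_0$.

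(i) By Lemma \ref{le:closure}, $MG_f$ has type $(T,5T^2)$, so $MG_f=0$ by Lemma \ref{le:wronski}(ii). Thus $M$ annihilates every branch and has order at least $r_0$. It follows that $r=r_0$, that $a_r\neq0$, and that the solutions of $M$ are exactly the branches of $G_f$.

Write $Mt^d=\sum_{l\geq0}P_l(d)\,t^{d+l_0+l}$, a finite sum with polynomials $P_l$ and $P_0\neq0$. The equation $MG_f=0$ reads
\begin{equation}\label{eq:rec}
P_0(d)\,y_d=-\sum_{l=1}^dP_l(d-l)\,y_{d-l},\qquad d\in\N.
\end{equation}
Suppose that $P_0$ has an integer root that is at least $4T^2$, and let $v$ be the largest one. Then \eqref{eq:rec} produces a formal solution $t^v+\cdots$ of $M$. It converges by (T3) and Theorem \ref{th:ode}(ii), so it is a branch of $G_f$. This contradicts Lemma \ref{le:wronski}(ii).

(ii) The set $\cR$ is finite since $a_r\neq0$. Let $\mu=f_\#\lambda$. Its Stieltjes transform $\int(w-u)^{-1}\dd\mu(u)$ is holomorphic on $\C\setminus[f^\star,\max_\K f]$, where it continues $w^{-1}G_f(1/w)$. Suppose that $f^\star\notin\cR$. Then the corresponding differential equation is nonsingular on a disk around $f^\star$. The transform solves it on that disk slit along $[f^\star,\infty)$, and so extends holomorphically to the whole disk. By Stieltjes inversion, $\mu$ has no mass near $f^\star$. This is impossible, because $f^\star$ lies in its support.

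(iii) This follows from (ii) and Theorem \ref{th:las}.
\end{proof}

The first step at which $b_d=f^\star$ depends on the spacing of $\cR$. By (i), reaching it requires no further integration.

\begin{example}
Let $f=x_1x_2$ on $[-1,1]^2$ with Lebesgue measure. Then $y_d=4/(d+1)^2$ for even $d$ and $y_d=0$ for odd $d$. Hence $M=\partial_t\,(1-t^2)\,(t\partial_t+1)^2$ annihilates $G_f$. Its leading coefficient is $t^2(1-t^2)$, so $\cR=\{-1,0,1\}$. The usual bound is $a_1^\#=-1/3$, while $b_1=-1$ is already exact.
\end{example}

\section{Lower bounds on the number of moments}\label{sec:low}

\subsection{The sphere and the ball}

The construction uses a torus action with geometrically growing weights. The same device gives exponential degree bounds in invariant theory \cite{DM}.

\begin{theorem}\label{th:lower}
Let $\K$ be the unit sphere or the unit ball of $\R^n$, $n\geq3$, with the uniform measure, and let $n_0=\lfloor(n-1)/2\rfloor$.
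\begin{itemize}
\item[(i)] For $m\geq3$, there are two polynomials of degree at most $m$ that have different minima and the same moments up to order $(m-1)^{n_0}$.
\item[(ii)] For $m\geq4$, there is $c_m>0$, independent of $n$, with the following property. For every $1\leq d\leq\lfloor m/2\rfloor^{n_0}$, there are polynomials $f_\pm:\K\to[0,1]$ of degree at most $m$ that have the same moments up to order $d$ and satisfy
\[
\min_\K f_+=0,\qquad\min_\K f_-\geq\frac{c_m}{d^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix integers $a\geq2$ and $1\leq r\leq n_0$, and put $z_j=x_{2j-1}+ix_{2j}$. Since $2r<n$, the vector $z=(z_1,\dots,z_r)$ ranges over the closed unit ball of $\C^r$. Define
\[
h_0=z_1,\qquad h_j=z_{j+1}\bar z_j^{\,a}\quad(1\leq j<r),\qquad h_r=\pm\bar z_r^{\,a}.
\]
Consider two polynomials of the form
\begin{equation}\label{eq:pair}
f_\pm=\phi(|z_1|^2,\dots,|z_r|^2)+\sum_{j=0}^r\gamma_j(h_j+\bar h_j),
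\end{equation}
where $\phi$ and the real numbers $\gamma_j$ do not depend on the sign. We claim that their moments agree up to order $a^r$.

Expand a power of \eqref{eq:pair}. In a given product, let $k_j$ be the number of factors $h_j$ minus the number of factors $\bar h_j$. The measure is invariant under rotation of each $z_j$. So the product integrates to zero unless $k_{j-1}=ak_j$ for $1\leq j\leq r$. If these equalities hold and $k_r\neq0$, the product has at least $|k_0|+|k_r|>a^r$ factors. If $k_r=0$, the product does not depend on the sign. This proves the claim.

(i) Take $a=m-1$, $r=n_0$ and $f_\pm=-\sum_j\operatorname{Re}h_j$. For nonnegative $u$ in the unit ball of $\R^r$, put
\[
\psi(u)=u_1+\sum_{j=1}^{r-1}u_{j+1}u_j^a+u_r^a .
\]
Then $\min f_+=-\max\psi$, and $f_-\geq-\psi(|z_1|,\dots,|z_r|)$.

Every maximizer of $\psi$ has positive coordinates. Otherwise, set its first zero coordinate to $\tau$ and multiply the others by $\sqrt{1-\tau^2}$. This gains a positive multiple of $\tau$ and loses only $O(\tau^2)$. Thus $\min f_-=\min f_+$ would require a point at which every $h_j$, with the minus sign in $h_r$, is a positive real number. This forces $z_1>0,\dots,z_r>0$ in turn, and then $h_r<0$, a contradiction.

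(ii) Take $a=\lfloor m/2\rfloor$, and let $r$ be the least positive integer with $a^r\geq d$. Then $r\leq n_0$ and $a^r\leq ad$. Put $w_0=1$, $w_j=(j+1)z_j$ for $1\leq j\leq r$, and $w_{r+1}=\pm1$. Define
\[
f_\pm=\sum_{j=0}^r\beta_j\,|w_{j+1}-w_j^a|^2,\qquad\beta_j=\tfrac14(j+2)^{-2a-2}.
\]
These polynomials have degree $2a\leq m$ and are of the form \eqref{eq:pair}. On $\K$, the $j$th term is at most $(j+2)^{-2}$, so $0\leq f_\pm\leq1$. The point $z_j=1/(j+1)$ lies in the unit ball, and $f_+$ vanishes there.

For $f_-$, let $e_j=|w_{j+1}-w_j^a|$ and $\Lambda_j=\log(1+|w_j-1|)$. The inequality $|w^a-1|\leq(1+|w-1|)^a-1$ gives $\Lambda_{j+1}\leq a\Lambda_j+e_j$. Since $\Lambda_0=0$ and $\Lambda_{r+1}=\log3>1$, the Cauchy--Schwarz inequality yields
\[
1\leq\sum_{j=0}^ra^{r-j}e_j\leq a^r\sqrt{C_a\,f_-},\qquad C_a=\sum_{j\geq0}\frac{a^{-2j}}{\beta_j}<\infty .
\]
Hence $f_-\geq1/(C_aa^2d^2)$ on $\K$.
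\end{proof}

Any procedure that sees only $y_0,\dots,y_d$ errs by at least $c_m/(2d^2)$ on one of the two polynomials in (ii). In particular, already for quartics with values in $[0,1]$, no such procedure can guarantee an error $n^{O(1)}d^{-2-\eta}$ with $\eta>0$.

\subsection{The box}

The box has no continuous symmetry, so we count parameters instead.

\begin{proposition}\label{pr:box}
Let $\K=[-1,1]^n$, $m\geq2$ and $a=\lfloor m/2\rfloor$. If $y_1,\dots,y_d$ determine the minimum among polynomials of degree at most $m$, then $d\geq\binom{n+a-1}{n}$.
\end{proposition}

\begin{proof}
Choose $I\subset(-1,1)$ with $a$ elements and put $f_0=\sum_i\prod_{s\in I}(x_i-s)^2$. Its global minimizers are the points $\xi\in I^n$, and all are nondegenerate. On a small ball $\mathcal B$ around $f_0$ in coefficient space, the corresponding local minimum values $c_\xi(f)$ are analytic, and $\min_\K f=\min_\xi c_\xi(f)$. The differential of $c_\xi$ at $f_0$ is evaluation at $\xi$. Polynomials of degree less than $a$ are determined by their values on $I^n$. So, at $f_0$ and nearby, these differentials span a space of dimension at least $\binom{n+a-1}{n}$.

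Let $r\leq d$ be the generic rank of the polynomial map $Y:f\mapsto(y_1,\dots,y_d)$. Each $c_\xi$ equals the global minimum on an open subset of $\mathcal B$, namely near $f_0+\eta\|\x-\xi\|^2$ for small $\eta>0$. There it is constant on the fibers of $Y$. By the constant rank theorem, $(Y,c_\xi)$ has rank at most $r$ on a nonempty open set, and hence on all of $\mathcal B$ by analyticity. At a point near $f_0$ where $Y$ has rank $r$, all the differentials of the $c_\xi$ therefore lie in the row space of the Jacobian of $Y$. This gives $\binom{n+a-1}{n}\leq r\leq d$.
\end{proof}

\section{Conclusion}\label{sec:con}

Powers beyond order $m^{O(n)}$ never have to be integrated, since the earlier integrals determine them together with the exact minimum. On the sphere and the ball this order is optimal up to the constant in the exponent, and the error cannot fall faster than $1/d^2$ until $d$ is exponentially large. These results concern the information carried by exact moments. They do not give a polynomial-time method for computing the first moments in high dimension.

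Three questions remain open. The first is whether the exponent $2n$ in Theorem \ref{th:det} can be lowered to $n$. The second is whether, for fixed degree, the threshold on the box is polynomial or exponential in $n$. The third is to give explicit stability bounds when the moments are known only approximately.

\end{document}
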